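# A Short Proof of Neural Network Rates for Confounding Adjustment using Pre-Trained Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment effects can be adjusted for confounding by images or text if the nuisance functions can be learned quickly enough from pre-trained representations. Schulte et al. (2025) show that ReLU networks achieve this when the representations lie on a manifold and the nuisance functions are hierarchical compositions. Their proof imports two long approximation theorems and localized empirical process theory. We give a short proof that uses neither. On a finite sample, ReLU networks exactly reproduce networks with discontinuous gates, and these approximate smooth functions through a table lookup and a recursion on binary digits. One symmetrization then gives the convergence rate, and valid double machine learning inference follows. Beyond textbook calculus and probability, the only imported result is Warren's bound on sign patterns of polynomials.

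## 1. Introduction

Estimating an average treatment effect (ATE) from observational data requires adjustment for confounders. When the confounder $W$ is an image or a text, it is often replaced by a representation $Z=\varphi(W)\in\mathbb R^d$ from a pre-trained network. Double machine learning (DML) then gives valid inference if the errors of the outcome regression and the propensity score have product $o_p(n^{-1/2})$. For large $d$, smoothness alone rarely makes this possible.

**Fast Rates from Structure.** Schulte et al. (2025) assume that $Z$ lies on a low-dimensional manifold and that the target is a composition of smooth functions of few variables. Their main result (Theorem 5.5) gives deep neural networks (DNNs) a convergence rate whose exponent does not involve $d$. Their Theorem 5.7 deduces that the DML estimator is asymptotically normal. Most of the work lies in the approximation theorems they cite. These construct a continuous network from a discontinuous piecewise Taylor polynomial, so they must emulate multiplication and repair the errors near cell boundaries.

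**Problem Setup.** We observe i.i.d. copies $(Y_i,Z_i)_{i=1}^n$ of $(Y,Z)$, where $Z$ takes values in $\mathcal M\subset\mathbb R^d$. The target $f_0$ minimizes $\mathbb E[\ell(f(Z),Y)]$ for a loss $\ell$. Fix $B>0$ with $\sup_{\mathcal M}|f_0|\le B$. Let $\mathcal F(L,\nu)$ be the class of fully connected ReLU networks with $L$ hidden layers of $\nu$ neurons, arbitrary real weights, and output clipped to $[-B,B]$. The estimator is any measurable choice of $\hat f\in\mathcal F(L_n,\nu_n)$ with
$$
\frac1n\sum_{i=1}^n\ell(\hat f(Z_i),Y_i)\le\inf_{f\in\mathcal F(L_n,\nu_n)}\frac1n\sum_{i=1}^n\ell(f(Z_i),Y_i)+\frac1n. \tag{1}
$$
We write $\|\cdot\|$ for the $L_2(P_Z)$-norm. Constants in $O(\cdot)$ and $\lesssim$ do not depend on the sample, its size, the architecture, or the target accuracy.

**Our Contributions.** We prove both theorems without citing any result on neural networks or DML. The starting point is that (1) sees a network only at $Z_1,\dots,Z_n$. Hence $\hat f$ may be compared with any function that the class reproduces on every finite set, even a discontinuous one. Cell boundaries then need no treatment, and a single recursion both locates the cell and evaluates the Taylor polynomial. The resulting bound holds in mean square and has a smaller logarithmic factor than the original. We also make explicit two regularity conditions used in the original proof, and show that the rate theorem is false if either is omitted.

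## 2. Related Work

Rates under compositional assumptions were obtained by Schmidt-Hieber (2020) for sparse networks and by Kohler & Langer (2021) for fully connected ones. Kohler et al. (2023) treat manifolds. The last two papers supply the approximation theorems used by Schulte et al. (2025), and rely on two-scale grids, multiplication networks, spline weights and $2^d$ shifted partitions. The closest later result is due to Nagler & Langer (2026), who cover compositions on sets of low Minkowski dimension using digit-encoded memorization, monomial networks and median smoothing. Nagler (2026) simplifies several of these components on the cube. Both papers obtain uniform approximation with controlled weights and sharper logarithmic factors, none of which is needed here.

Several of our tools have precedents. The gated unit is that of Fiat et al. (2019). Threshold units are used for approximation by Liang & Srikant (2017) and Kong et al. (2025), and replacing a threshold by a steep ramp is a familiar device (e.g., Bartlett et al., 2019). Storing $N$ values in two layers of width $O(\sqrt N)$ is known for ReLU networks (Yun et al., 2019). Our lookup is a gated version of the coarse-then-fine retrieval of Kohler & Langer (2021). Our polynomial recursion is related to the digit-driven matrix products of Daubechies et al. (2021) and the folding recursion for monomials of Huybrechs (2025). On the statistical side, we use the counting argument of Bartlett et al. (1998, 2019) and the offset symmetrization of Liang et al. (2015); see Duan et al. (2023) for other losses. The DML argument is the standard one of Chernozhukov et al. (2018). Our contribution is the short route that results from taking a gated network as the comparison function.

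## 3. Properties of Gated Networks

A ReLU neuron computes $v\,\mathbf 1\{v\ge0\}$. Constructions become much easier if the value passed on may differ from the value tested.

### 3.1. Equivalence on Finite Samples

**Definition 3.1 (Gated network).** A *gated network* is a feed-forward network in which each hidden unit computes
$$
v\,\mathbf 1\{t\ge0\},
$$
where $v$ and $t$ are affine functions of the previous layer. The output is an affine function of the last hidden layer. The depth is the number of hidden layers, and the width is the size of the largest one.

Taking $v=1$ gives an indicator, and taking $t=0$ carries a value forward unchanged. Gated networks can therefore be padded to any larger depth. Depths add under composition, and widths add when networks run in parallel.

**Lemma 3.2 (Exact realization).** *For every gated network of depth $L$ and width $\nu$, and every finite set of inputs, some ReLU network of depth $L$ and width $2\nu$ has the same outputs on that set.*

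All proofs are given in Appendix A.

### 3.2. Tables and Polynomials

We need two gated networks. The first stores arbitrary values.

**Lemma 3.3 (Table lookup).** *Any map from a set of $N$ points in $\mathbb R^d$ to $\mathbb R^D$ is computed on that set by a gated network of depth $2$ and width at most $D(\lceil\sqrt N\rceil+1)$.*

The second rounds a point and evaluates a polynomial at the result. For $x\in[0,1)^d$, let $[x]_k=2^{-k}\lfloor2^kx\rfloor$, taken coordinatewise. We identify a polynomial with its vector of coefficients.

**Lemma 3.4 (Rounding and evaluation).** *Fix $d$ and $q$. For each $k\ge1$, a gated network of depth $dk$ and width $O(1)$ computes*
$$
(x,\pi)\mapsto\big([x]_k,\ \pi([x]_k)\big)
$$
*for all $x\in[0,1)^d$ and all polynomials $\pi$ on $\mathbb R^d$ of degree at most $q$.*

## 4. Approximation using Gated Networks

### 4.1. Smoothness and Intrinsic Dimension

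Let $s>0$ and $q=\lceil s\rceil-1$. A function is *$s$-smooth* if it is $C^q$ and its partial derivatives of order $q$ are locally Hölder with exponent $s-q$. For integer $s$, this includes all $C^s$ functions. On a manifold, the condition is imposed in local coordinates. Infinite smoothness is read as arbitrarily large finite smoothness.

The following lemma handles manifolds and cubes at once.

**Lemma 4.1 (Smooth functions).** *Let $h\colon\mathbb R^d\to\mathbb R$ be $s$-smooth. Suppose $\mathcal K\subset\mathbb R^d$ can be covered by $O(\delta^{-p})$ balls of radius $\delta$ for all $\delta\in(0,1]$. For every $\varepsilon\in(0,1/2]$, there is a gated network $\tilde h$ of depth $O(\log\varepsilon^{-1})$ and width $O(\varepsilon^{-p/(2s)})$ with $\sup_{\mathcal K}|\tilde h-h|\lesssim\varepsilon$.*

### 4.2. Hierarchical Compositions on the Manifold

We recall the model of Kohler & Langer (2021) and the structural assumption of Schulte et al. (2025).

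**Definition 4.2 (Hierarchical composition model, HCM).** An HCM of level $0$ is a coordinate function. An HCM of level $k\ge1$ has the form $h(h_1,\dots,h_p)$, where $h\colon\mathbb R^p\to\mathbb R$ is $s$-smooth for some $s\ge1$ and each $h_j$ is an HCM of level $k-1$. The pairs $(s,p)$ that occur form the *constraint set* $\mathcal P$.

**Assumption 4.3.** The set $\mathcal M$ is a compact smooth $d_{\mathcal M}$-dimensional submanifold of $\mathbb R^d$. On it, $f_0=f\circ\psi$ for an $s_\psi$-smooth vector-valued map $\psi$ and an HCM $f$ with constraint set $\mathcal P$.

The hardest component determines the *index*
$$
\alpha=\min_{(s,p)\in\mathcal P\cup\{(s_\psi,d_{\mathcal M})\}}\frac sp .
$$

**Lemma 4.4 (Compositions).** *Under Assumption 4.3, for every $\varepsilon\in(0,1/2]$ there is a gated network $\tilde f_0$ of depth $O(\log\varepsilon^{-1})$ and width $O(\varepsilon^{-1/(2\alpha)})$ with $\sup_{\mathcal M}|\tilde f_0-f_0|\lesssim\varepsilon$.*

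## 5. Estimation and Inference

### 5.1. Conditions on the Loss

We now return to the ReLU estimator (1). The first condition is the curvature assumption of Schulte et al. (2025).

**Assumption 5.1.** There are $a,b\in(0,\infty)$ such that, for all measurable $f$ with values in $[-B,B]$,
$$
a\|f-f_0\|^2\le\mathbb E[\ell(f(Z),Y)-\ell(f_0(Z),Y)]\le b\|f-f_0\|^2 .
$$

Their proof uses two more conditions that their theorem does not list. Their Lemma A.3 requires uniformly bounded networks, which is the role of $B$ here. They also control the losses through covering numbers of the networks, which presupposes a Lipschitz loss. We need only a weak form of the latter condition.

**Assumption 5.2.** There are a function $\Lambda$ and $\gamma\ge0$ such that $|\ell(u,Y)-\ell(v,Y)|\le\Lambda(Y)|u-v|$ for all $u,v\in[-B,B]$, and $\mathbb E[\max_{i\le n}\Lambda(Y_i)^2]\lesssim(\log n)^\gamma$ for $n\ge2$.

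Lipschitz losses, including the logistic loss, have $\gamma=0$. The squared loss has $\Lambda(y)=2(B+|y|)$, so $\gamma=0,1,2$ for bounded, sub-Gaussian and sub-exponential $Y$, respectively. Appendix B shows that the rate below can fail for every choice of architectures if either the bound $B$ or Assumption 5.2 is omitted.

### 5.2. Convergence Rate of DNNs

**Theorem 5.3.** *Let Assumptions 4.3, 5.1 and 5.2 hold. For a sufficiently large constant $C$, set*
$$
\varepsilon_n=\Big(\frac{(\log n)^{3+\gamma}}{n}\Big)^{\frac{\alpha}{2\alpha+1}},\qquad L_n=\lceil C\log n\rceil,\qquad\nu_n=\lceil C\varepsilon_n^{-1/(2\alpha)}\rceil .
$$
*Then $\mathbb E\|\hat f-f_0\|^2=O(\varepsilon_n^2)$. In particular, up to logarithmic factors,*
$$
\|\hat f-f_0\|=O_p\Big(\max_{(s,p)\in\mathcal P\cup\{(s_\psi,d_{\mathcal M})\}}n^{-\frac{s}{2s+p}}\Big).
$$

The last display is Theorem 5.5 of Schulte et al. (2025). The distribution of $Z$ on $\mathcal M$ is arbitrary. For $\gamma\le2$, the power of $\log n$ in $\varepsilon_n$ is below $5/2$, compared with $4$ in their proof.

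*Remark 5.4.* Instead of clipping, one may restrict (1) to the networks that are already bounded by $B$. The same proof applies, since clipping is the single extra layer $u\mapsto(u+B)_+-(u-B)_+-B$.

### 5.3. Validity of DML Inference

For a treatment $T\in\{0,1\}$, let $g(t,z)=\mathbb E[Y\mid T=t,Z=z]$ and $m(z)=\mathbb P(T=1\mid Z=z)$. The representation is *$P$-valid* if $\mathbb E[g(t,Z)]=\mathbb E[\mathbb E[Y\mid T=t,W]]$ for both $t$. In that case, $\mathrm{ATE}=\mathbb E[g(1,Z)-g(0,Z)]$.

Split the sample into a fixed number $K\ge2$ of folds $I_k$ with $|I_k|/n\to1/K$. Fit $\hat g^{(k)}$ and $\hat m^{(k)}$ on the data outside $I_k$, and set
$$
\widehat{\mathrm{ATE}}=\frac1K\sum_{k=1}^K\frac1{|I_k|}\sum_{i\in I_k}\rho(T_i,Y_i,Z_i;\hat g^{(k)},\hat m^{(k)}),
$$
where
$$
\rho(T,Y,Z;g,m)=g(1,Z)-g(0,Z)+\frac{T(Y-g(1,Z))}{m(Z)}-\frac{(1-T)(Y-g(0,Z))}{1-m(Z)} .
$$

**Assumption 5.5.** We have $\mathbb E[Y^4]<\infty$ and $\mathbb E[(Y-g(T,Z))^2]>0$. For some $\eta>0$, $m(Z)\in[\eta,1-\eta]$ almost surely.

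**Theorem 5.6.** *Let the representation be $P$-valid and let Assumption 5.5 hold. Suppose $g$ and $m$ satisfy Assumption 4.3 with indices such that*
$$
\alpha_g\,\alpha_m>\tfrac14 .
$$
*Let $\hat g^{(k)}$ and $\hat m^{(k)}$ be DNN estimators as in Theorem 5.3, with $\hat m^{(k)}$ clipped to $[\eta,1-\eta]$. Then*
$$
\sqrt n\,(\widehat{\mathrm{ATE}}-\mathrm{ATE})\to_d\mathcal N(0,\sigma^2),\qquad\sigma^2=\operatorname{Var}[\rho(T,Y,Z;g,m)].
$$

This is Theorem 5.7 of Schulte et al. (2025) with two misprints corrected: the last term of the score has a minus sign, and $\sigma^2$ is the centered second moment.

## 6. Discussion

The convergence rate does not require a ReLU network that is uniformly close to $f_0$. It requires one deterministic function close to $f_0$ that ReLU networks can match on each sample. Table 1 lists what replaces each result imported by the original proof.

| Step | Schulte et al. (2025) | This paper |
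|---|---|---|
| Smooth maps on $\mathcal M$ | Theorem 2 of Kohler et al. (2023) | Round, look up, evaluate |
| HCM | Theorem 3(a) of Kohler & Langer (2021) | The same lemma and induction |
| Capacity | VC bound and VC covering theorem | Direct count of sign patterns |
| Estimation error | Entropy-integral inequality and general rate theorem | One symmetrization and one exponential moment |
| DML | General DML theorem | Chebyshev's inequality and the central limit theorem |

*Table 1: Ingredients of the two proofs. Warren's bound, which we import, also underlies the VC bound.*

**Limitations and Future Research.** Lemma 3.2 gives no control of the weights. This is harmless for the class considered by Schulte et al. (2025), but weight-constrained estimators need constructions such as that of Nagler & Langer (2026). Least squares with only finitely many moments is also not covered, since the rate can then fail (Appendix B; see also Fan et al., 2022). Theorem 5.6 inherits this restriction through its nuisance estimators. Its proof uses only their rates, so it applies to any robust estimator that attains them.

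## References

Anthony, M. and Bartlett, P. L. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

Bartlett, P. L., Maiorov, V., and Meir, R. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10(8), 1998.

Bartlett, P. L., Harvey, N., Liaw, C., and Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20(63), 2019.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21(1), 2018.

Daubechies, I., et al. Neural network approximation of refinable functions. arXiv:2107.13191, 2021.

Duan, C., Jiao, Y., Kang, L., Lu, X., and Yang, J. Z. Fast excess risk rates via offset Rademacher complexity. In *ICML*, 2023.

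Fan, J., Gu, Y., and Zhou, W.-X. How do noise tails impact on deep ReLU networks? arXiv:2203.10418, 2022.

Fiat, J., Malach, E., and Shalev-Shwartz, S. Decoupling gating from linearity. arXiv:1906.05032, 2019.

Huybrechs, D. On the algorithmic construction of deep ReLU networks. arXiv:2506.19104, 2025.

Kohler, M. and Langer, S. On the rate of convergence of fully connected deep neural network regression estimates. *The Annals of Statistics*, 49(4), 2021.

Kohler, M., Langer, S., and Reif, U. Estimation of a regression function on a manifold by fully connected deep neural networks. *Journal of Statistical Planning and Inference*, 222, 2023.

Kong, I., Chen, J., Langer, S., and Schmidt-Hieber, J. On the expressivity of deep Heaviside networks. arXiv:2505.00110, 2025.

Liang, S. and Srikant, R. Why deep neural networks for function approximation? In *ICLR*, 2017.

Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.

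Nagler, T. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

Nagler, T. and Langer, S. Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539, 2026.

Schmidt-Hieber, J. Nonparametric regression using deep neural networks with ReLU activation function. *The Annals of Statistics*, 48(4), 2020.

Schulte, R., Rügamer, D., and Nagler, T. Adjustment for confounding using pre-trained representations. In *ICML*, 2025. arXiv:2506.14329.

Warren, H. E. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.

Yun, C., Sra, S., and Jadbabaie, A. Small ReLU networks are powerful memorizers: A tight analysis of memorization capacity. In *NeurIPS*, 2019.

## A. Proofs and Auxiliary Results

### A.1. Proof of Lemma 3.2

For fixed real numbers $v,t$ and all sufficiently large $\tau$,
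$$
v\,\mathbf 1\{t\ge0\}=(\tau^2t+\tau+v)_+-(\tau^2t+\tau)_+ .
$$
Indeed, both arguments are eventually positive if $t\ge0$ and eventually negative if $t<0$. On finitely many inputs, only finitely many pairs $(v,t)$ occur in the network, so one $\tau$ works for all of them. Replace each gated unit by these two ReLU neurons, and absorb their difference into the following affine maps. ∎

### A.2. Proof of Lemma 3.3

We treat the $D$ outputs in parallel, so let $D=1$. Some linear functional is injective on the $N$ points, so we may assume they are real numbers. Add dummy points until there are $r^2$ of them, where $r=\lceil\sqrt N\rceil$. Write them in increasing order, row by row, into an $r\times r$ array $(u_{ij})$. Let $y_{ij}$ be the prescribed values, and set $y_{i0}=0$.

On input $u$ from the array, the first layer computes $u$ and $\beta_i=\mathbf 1\{u\ge u_{i1}\}$ for $i=1,\dots,r$. With $\beta_{r+1}=0$, the difference $\beta_i-\beta_{i+1}$ indicates whether $u$ lies in row $i$. Thus every function of the row index $i=i(u)$ is affine in the first layer. The second layer can therefore consist of the $r$ gated units
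$$
(y_{ij}-y_{i,j-1})\,\mathbf 1\{u-u_{ij}\ge0\},\qquad j=1,\dots,r,\quad i=i(u).
$$
For $u=u_{il}$, their sum telescopes to $y_{il}$. ∎

### A.3. Proof of Lemma 3.4

Start from the state $w=(y,\pi)$ with $y=x$. For each coordinate $j$, and successively for $\delta=2^{-1},\dots,2^{-k}$, perform the step
$$
\text{if }y_j\ge\delta,\text{ replace }(y,\pi)\text{ by }A(y,\pi)=\big(y-\delta e_j,\ \pi(\cdot+\delta e_j)\big).
$$
Translation by a fixed vector acts linearly on the coefficients of a polynomial, so $A$ is affine. The step is thus
$$
w\mapsto w+(A(w)-w)\,\mathbf 1\{y_j-\delta\ge0\},
$$
which is one gated layer of width $O(1)$.

The $dk$ steps remove the first $k$ binary digits of each coordinate of $x$. The final state is therefore $(x-[x]_k,\ \pi(\cdot+[x]_k))$. Carrying $x$ along, we obtain $[x]_k$ by subtraction and $\pi([x]_k)$ as the constant coefficient. ∎

### A.4. Proof of Lemma 4.1

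After an affine rescaling, $\mathcal K\subset[0,1)^d$. Put $k=\lceil s^{-1}\log_2\varepsilon^{-1}\rceil$ and $k'=\lceil s\rceil k$. A ball of radius $2^{-k}$ meets at most $3^d$ dyadic cells of side $2^{-k}$. Hence $u=[x]_k$ takes $N\lesssim2^{kp}\lesssim\varepsilon^{-p/s}$ values as $x$ ranges over $\mathcal K$.

Let $\pi_u$ be the Taylor polynomial of $h$ at $u$ of degree $\lceil s\rceil-1$. Lemmas 3.4, 3.3 and again 3.4 compute the three maps
$$
x\ \mapsto\ (x,u)\ \mapsto\ (x,\pi_u)\ \mapsto\ \tilde h(x)=\pi_u(x'),\qquad x'=[x]_{k'} .
$$
The depth is $dk+2+dk'\lesssim\log\varepsilon^{-1}$, and the width is $O(\sqrt N)$.

The point $x'$ lies in the cell of side $2^{-k}$ with corner $u$, and $h$ is Hölder with exponent $\min(s,1)$ on $[0,1]^d$. Taylor's theorem therefore gives
$$
|\tilde h(x)-h(x)|\le|\pi_u(x')-h(x')|+|h(x')-h(x)|\lesssim2^{-ks}+2^{-k'\min(s,1)}\le2\varepsilon. \qquad∎
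$$

### A.5. Proof of Lemma 4.4

We use induction on the level of the HCM. Every pair $(s,p)$ in the definition of $\alpha$ satisfies $\varepsilon^{-p/(2s)}\le\varepsilon^{-1/(2\alpha)}$, so each network from Lemma 4.1 has the required size.

**Level zero.** Here the function is a coordinate of $\psi$. It extends to an $s_\psi$-smooth function on $\mathbb R^d$: in each chart that flattens $\mathcal M$, extend it constantly in the transverse directions, and glue the extensions with a finite smooth partition of unity. By compactness, $\mathcal M$ is covered by finitely many Lipschitz images of $[0,1]^{d_{\mathcal M}}$, and hence by $O(\delta^{-d_{\mathcal M}})$ balls of radius $\delta$. Lemma 4.1 applies with $\mathcal K=\mathcal M$ and $p=d_{\mathcal M}$.

**Higher levels.** Write the function as $h\circ F$, where $h\colon\mathbb R^p\to\mathbb R$ is $s$-smooth and the claim holds for the coordinates of $F$. Let $\tilde F$ run their approximations in parallel. Since $F$ is continuous on $\mathcal M$, both $F(\mathcal M)$ and $\tilde F(\mathcal M)$ lie in a cube that does not depend on $\varepsilon$. Take $\tilde h$ from Lemma 4.1 on this cube. Since $s\ge1$, $h$ is Lipschitz there, so on $\mathcal M$,
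$$
|\tilde h\circ\tilde F-h\circ F|\le|\tilde h\circ\tilde F-h\circ\tilde F|+|h\circ\tilde F-h\circ F|\lesssim\varepsilon .
$$
The number of components is fixed, so depth and width keep their orders. ∎

### A.6. Proof of Theorem 5.3

Let $P$ and $P_n$ denote population and sample averages over $X=(Y,Z)$, and let $\mathcal F_n=\mathcal F(L_n,\nu_n)$. With $c=a/4$, define
$$
\Delta_f=f-f_0,\qquad\bar\ell_f(y,z)=\ell(f(z),y)-\ell(f_0(z),y),\qquad\chi_f=\bar\ell_f-c\Delta_f^2 .
$$
By continuity in the weights, all suprema over $\mathcal F_n$ below may be restricted to rational weights, so they are measurable. Assumption 5.1 and a rearrangement give, for every $f\in\mathcal F_n$,
$$
2c\,P\Delta_f^2\ \le\ P\bar\ell_f-2c\,P\Delta_f^2\ =\ P_n\bar\ell_f+\underbrace{(P-P_n)\chi_f-c\,(P+P_n)\Delta_f^2}_{=:R_f}. \tag{2}
$$

**Comparison with a gated network.** For large $n$, we have $n^{-1/2}\le\varepsilon_n\le1/2$. Let $f^*$ be the network of Lemma 4.4 for $\varepsilon=\varepsilon_n$, clipped to $[-B,B]$. Clipping does not increase its error. If $C$ is large enough, Lemma 3.2 gives, for every sample, a member of $\mathcal F_n$ that equals $f^*$ at $Z_1,\dots,Z_n$. Hence (1) implies $P_n\bar\ell_{\hat f}\le P_n\bar\ell_{f^*}+1/n$. Since $f^*$ does not depend on the sample,
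$$
\mathbb E[P_n\bar\ell_{\hat f}]\le P\bar\ell_{f^*}+\frac1n\le b\|f^*-f_0\|^2+\frac1n\lesssim\varepsilon_n^2. \tag{3}
$$

**Symmetrization.** Let $(X_i')$ be an independent copy of the sample. Jensen's inequality gives
$$
\mathbb E\sup_fR_f\le\frac1n\,\mathbb E\sup_f\sum_{i=1}^n\Big\{\chi_f(X_i')-\chi_f(X_i)-c\Delta_f(Z_i')^2-c\Delta_f(Z_i)^2\Big\}.
$$
Exchanging $X_i$ and $X_i'$ reverses the sign of $\chi_f(X_i')-\chi_f(X_i)$, but preserves the quadratic terms and the joint distribution. We may therefore multiply these differences by independent uniform signs $\xi_i$. Splitting the supremum between the two samples yields
$$
\mathbb E\sup_fR_f\le\frac2n\,\mathbb E\sup_fS_f,\qquad S_f=\sum_{i=1}^n\big\{\xi_i\chi_f(X_i)-c\Delta_f(Z_i)^2\big\}. \tag{4}
$$

**Exponential moment.** Condition on the sample and put $M=\max_i\Lambda(Y_i)+4cB$. As functions of the value $f(Z_i)\in[-B,B]$, both $\chi_f(X_i)$ and $c\Delta_f(Z_i)^2$ are $M$-Lipschitz and vanish at $f_0(Z_i)$. In particular, $|\chi_f(X_i)|\le M|\Delta_f(Z_i)|$. For $\lambda=2c/M^2$, the bound $\cosh t\le e^{t^2/2}$ gives
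$$
\mathbb E_\xi\, e^{\lambda S_f}\le\exp\Big\{\Big(\frac{\lambda^2M^2}2-\lambda c\Big)\sum_{i=1}^n\Delta_f(Z_i)^2\Big\}=1 .
$$

By Lemma A.2 below, there is a set $\mathcal G\subset\mathcal F_n$ that approximates every $f\in\mathcal F_n$ within $1/n$ at all sample points. It satisfies $\log|\mathcal G|\le H_n$ for a deterministic $H_n\lesssim\varepsilon_n^{-1/\alpha}(\log n)^3$. Replacing $f$ by its approximation changes $S_f$ by at most $2M$. By Jensen's inequality,
$$
\mathbb E_\xi\sup_fS_f\le2M+\frac1\lambda\log\sum_{f\in\mathcal G}\mathbb E_\xi\, e^{\lambda S_f}\le2M+\frac{M^2H_n}{2c}. \tag{5}
$$

**Conclusion.** Assumption 5.2 gives $\mathbb E[M^2]\lesssim(\log n)^\gamma$. Take $f=\hat f$ in (2) and combine (3)–(5):
$$
\mathbb E\|\hat f-f_0\|^2\lesssim\varepsilon_n^2+\varepsilon_n^{-1/\alpha}\,\frac{(\log n)^{3+\gamma}}n=2\varepsilon_n^2. \qquad∎
$$

### A.7. Auxiliary Results

We use the bound of Warren (1968) in the form given by Anthony & Bartlett (1999, Theorem 8.3).

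**Proposition A.1.** *Let $\pi_1,\dots,\pi_J$ be real polynomials of degree at most $q\ge1$ in $V\le J$ variables. As $\theta$ ranges over $\mathbb R^V$, the pattern $(\mathbf 1\{\pi_j(\theta)>0\})_{j\le J}$ takes at most $2(2eJq/V)^V$ values.*

Listing each polynomial $V$ times gives the bound $(4eJq)^V$ for every $J\ge1$.

**Lemma A.2.** *For $n\ge2$ and any $z_1,\dots,z_n\in\mathbb R^d$, there is $\mathcal G\subset\mathcal F(L,\nu)$ with $\log|\mathcal G|\lesssim L^2\nu^2\log(nL\nu)$ such that every $f\in\mathcal F(L,\nu)$ is within $1/n$ of some member of $\mathcal G$ at all of the $z_i$.*

*Proof.* The network has $V\lesssim L\nu^2$ parameters. Partition the parameter space layer by layer, according to which neurons have positive input at each $z_i$. On a cell determined by the layers before $l$, the $n\nu$ inputs to layer $l$ are fixed polynomials of degree at most $l$ in the parameters.

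After layer $L$, refine once more, according to which multiples of $1/n$ in $[-B,B]$ the unclipped output exceeds at each $z_i$. On each cell, this involves at most $n(2nB+1)$ polynomials of degree at most $L+1$.

With $J=n\max(\nu,2nB+1)$, each of the $L+1$ refinements multiplies the number of cells by at most $(4eJ(L+1))^V$. The logarithm of the final number of cells is thus $O(LV\log(nL\nu))$. Within a final cell, the clipped outputs differ by at most $1/n$ at every $z_i$. Choose one network from each cell. ∎

### A.8. Proof of Theorem 5.6

Fix a fold and drop the index $k$. Write $g_t=g(t,\cdot)$ and $\hat g_t=\hat g(t,\cdot)$.

**Nuisance rates.** We apply Theorem 5.3 to $g$ on the manifold $\{0,1\}\times\mathcal M$. If Assumption 4.3 is given for each arm separately, it holds on this manifold with the smaller of the two indices, since $g=tg_1+(1-t)g_0$ adds only polynomial components. By overlap,
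$$
\|\hat g_t-g_t\|^2\le\eta^{-1}\|\hat g-g\|_{L_2(P_{T,Z})}^2 .
$$
If the arms are fitted separately, applying the theorem conditionally on the treatments gives the same rate.

Theorem 5.3 also applies to $m$. Under the logistic loss, the target is $\operatorname{logit}m$. This has the same index, because the logit agrees with a bounded $C^\infty$ function on $[\eta,1-\eta]$. The inverse link is Lipschitz, and clipping does not increase the error.

Both errors are therefore $o_p(1)$. Moreover,
$$
\frac{\alpha_g}{2\alpha_g+1}+\frac{\alpha_m}{2\alpha_m+1}-\frac12=\frac{4\alpha_g\alpha_m-1}{2(2\alpha_g+1)(2\alpha_m+1)}>0 .
$$
The strict inequality absorbs the logarithmic factors, so $\|\hat g_t-g_t\|\,\|\hat m-m\|=o_p(n^{-1/2})$.

**Effect on the score.** Inserting the estimates changes the treated part $g_1+T(Y-g_1)/m$ of the score by
$$
D=(\hat g_1-g_1)\Big(1-\frac T{\hat m}\Big)+T(Y-g_1)\Big(\frac1{\hat m}-\frac1m\Big).
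$$
Let $P$ integrate over a new observation with the estimates held fixed. The second term has conditional mean zero given $Z$. By the Cauchy–Schwarz inequality and $|\hat m-m|\le1$,
$$
\begin{aligned}
|PD|&=\Big|P\,\frac{(\hat g_1-g_1)(\hat m-m)}{\hat m}\Big|\le\eta^{-1}\|\hat g_1-g_1\|\,\|\hat m-m\|=o_p(n^{-1/2}),\\
PD^2&\lesssim\|\hat g_1-g_1\|^2+\big(P(Y-g_1)^4\big)^{1/2}\|\hat m-m\|=o_p(1).
\end{aligned}
$$
The fourth moment is finite because $g_1$ is bounded. The fold is independent of the estimates, so the conditional Chebyshev inequality shows that the fold average of $D$ is $o_p(n^{-1/2})$. The untreated part is handled identically, with $(1-T,g_0,1-m)$ in place of $(T,g_1,m)$.

**Limit distribution.** Up to $o_p(n^{-1/2})$, the estimator is thus the mean of $K$ independent fold averages of $\rho(T,Y,Z;g,m)$. This score has finite variance $\sigma^2$, and its mean is the ATE by $P$-validity. After centering and multiplication by $\sqrt n$, each fold average converges to $\mathcal N(0,K\sigma^2)$. Their mean converges to $\mathcal N(0,\sigma^2)$. ∎

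## B. Role of the Regularity Conditions

The following examples are not used in the proofs. In both, $\mathcal M$ is the unit circle, $\ell$ is the squared loss, and $f_0=0$. Hence Assumption 4.3 holds with arbitrarily large $\alpha$, and Assumption 5.1 holds with $a=b=1$. The architectures are arbitrary.

**Unbounded Networks.** Let $Z$ be uniform and $Y=0$. Without clipping, the single neuron $z\mapsto\tau(e_1^\top z-\max_ie_1^\top Z_i)_+$ has zero empirical risk for every $\tau>0$. Its norm is almost surely positive, and a suitable $\tau$ makes it equal to one. Empirical risk minimizers therefore need not be consistent.

**Heavy Tails.** Let $Z$ equal $z_j=(\cos j^{-1},\sin j^{-1})$ with probability $\mu_j=2^{-j}$ for $j\ge1$. On this event, let $Y=\pm\mu_j^{-1/6}$ with a fair sign. Then $\mathbb E|Y|^5=\sum_j\mu_j^{1/6}<\infty$.

Let $N_j$ be the number of observations at $z_j$, and let $U_j$ be the sum of their responses. Up to an error of $1$, the estimator (1) maximizes
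$$
G(f)=\sum_j\big\{2U_jf(z_j)-N_jf(z_j)^2\big\}.
$$
We have $\mathbb E|U_j|\le\sqrt n\,\mu_j^{1/3}$, and $\|f\|\le\delta$ implies $|f(z_j)|\le\min(B,\delta\mu_j^{-1/2})$. Hence
$$
\mathbb E\sup_{\|f\|\le\delta}G(f)\le2\sqrt n\sum_j\min\big(B\mu_j^{1/3},\,\delta\mu_j^{-1/6}\big)\lesssim\sqrt n\,\delta^{2/3}.
$$
For $\delta=n^{-2/5}$, this nonnegative supremum is $o_p(n^{1/4})$.

Now choose $j$ with $\mu_j\asymp n^{-3/4}$. With probability tending to one, $N_j\asymp n^{1/4}$, and thus $\mu_j^{-1/6}\asymp\sqrt{N_j}$. By the central limit theorem, $U_j\ge BN_j$ with probability bounded away from zero. A line separates $z_j$ from the other atoms, so a single neuron takes the value $B$ at $z_j$ and $0$ at all the others. On these events, it achieves $G\ge B^2N_j\gtrsim n^{1/4}$.

It follows that $\liminf_n\mathbb P(\|\hat f-f_0\|>n^{-2/5})>0$. Without Assumption 5.2, the rate in Theorem 5.3 therefore fails in this example for every $\alpha>2$.
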